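# Cube-root signal strength for two-step variable selection in quantile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-step selection methods need a first LASSO fit that keeps all $s$ relevant covariates out of $p$. Under eigenvalue conditions alone, existing guarantees require coefficients of order at least $\sqrt{s\log p/n}$. We show that coefficients much larger than $s^{1/3}\sqrt{\log p/n}$ suffice when the size of the fitting sample is drawn at random. With a fixed number $K$ of reweighted fits, the factor $s^{1/3}$ becomes $s^{1/(3K)}$. A second step then recovers the true model. We assume a sub-Gaussian design with bounded eigenvalues, regular conditional densities, $p\ge n$ and $s^3\log p=o(n)$. When $p$ exceeds a fixed power of $n$, these exponents are sharp among fits of size $O(s)$, for any tuning and any weights that penalize previously selected covariates no more than the others. Under the same restrictions, the sharp exponent for a union of unweighted fits is $1/4$. A nonasymptotic cube-root bound is also proved for least squares.

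**Key words:** LASSO; sure screening; beta-min condition; quantile regression; high dimensional

## 1 Introduction

A common way to select variables in high dimensions is to fit the LASSO and then work within its support. Fan [1] follows this plan for quantile regression, with the $\ell_1$-penalized estimator of Belloni and Chernozhukov [2] as the first step. A covariate lost in that step cannot be recovered. The method therefore depends on how large a coefficient must be for the LASSO to keep it.

Let $\beta_{\min}$ be the smallest absolute value of a nonzero coefficient, and put $\delta=\sqrt{\log p/n}$. The usual argument compares $\beta_{\min}$ with the $\ell_2$ error of the fit and requires
$$\beta_{\min}\gtrsim \sqrt s\,\delta. \tag{1}$$
Conditions of this order appear in [1–5] and remain in use, for example in [6]. Signals of order $\delta$ can be handled under coherence assumptions [7], by nonconvex programs [8], or by a growing number of reweighted fits [9, 10]. Stopped after $K$ fits, the contraction argument of [9] gives the order $s^{1/(2K)}\delta$. To our knowledge, the signal strength actually needed by one fit, or by a fixed number of fits, has not been determined under eigenvalue conditions alone.

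We determine it for fits that select $O(s)$ covariates. The table summarizes the results, whose conditions are given in Section 3.

| Screening rule | Sufficient $\beta_{\min}$ | Failure is possible at |
|---|---|---|
| One fit, penalty fixed in advance | (1), known | $cs^{1/2}\delta$ |
| One fit, fixed sample, any penalty | (1), known | $c\sqrt{s/n}$ |
| One fit, sample size and penalty free | $\gg s^{1/3}\delta$ | $cs^{1/3}\delta$ |
| Union of unweighted fits | $Cs^{1/4}\delta$ | $cs^{1/4}\delta$ |
| $K$ reweighted fits | $\gg s^{1/(3K)}\delta$ | $cs^{1/(3K)}\delta$ |

The improvement over (1) is possible because screening does not need accurate estimates, or even correct signs. A relevant covariate is lost only when the shrinkage bias nearly cancels its coefficient. We show that such a cancellation cannot persist as the sample size changes, because it decreases a nonnegative monotone quantity at a definite rate.

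That quantity is the Bregman distance of the $\ell_1$ norm, familiar from inverse problems [11]. Averaging over a perturbation is in the spirit of smoothed analysis [12]. Subsampled LASSO fits are used in stability selection [13], and cleaning on a separate sample comes from [14]. We also use the primal–dual witness method [15]. Our $K$-round example reveals one layer per round, as do the classical hard examples for first-order optimization [16].

Section 2 gives the procedure and Section 3 states the upper and lower bounds. Section 4 treats least squares. All proofs are in the Appendix.

## 2 Proposed variable selection method

Fix $\tau\in(0,1)$ and consider
$$y_i=x_i^T\beta+e_i,\qquad P(e_i\le0\mid x_i)=\tau,\qquad i=1,\dots,n,$$
with $x_i\in\mathbb R^p$. Let $S$ be the support of $\beta$. For a set $I$ of observations, write
$$L_I(b)=\frac1{|I|}\sum_{i\in I}\rho_\tau(y_i-x_i^Tb),\qquad \rho_\tau(u)=u(\tau-1\{u<0\}).$$

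Fix an integer $K\ge1$ and a constant $A$. Put $n_0=\lfloor n/(4K+4)\rfloor$ and $\lambda_0=A\sqrt{\log p/n_0}$. Form $K+1$ disjoint folds, each of $4n_0$ consecutive observations.

**Step 1** Set $\tilde S_0=\emptyset$. For $k=1,\dots,K$, draw $t_k$ uniformly from $[1,2]$, independently of everything else. Let $I_k$ consist of the first $m_k=\lceil t_k^2n_0\rceil$ observations of fold $k$, and minimize
$$L_{I_k}(b)+A\sqrt{\frac{\log p}{m_k}}\sum_{j\notin\tilde S_{k-1}}|b_j|. \tag{2}$$
Add the support of the minimizer to $\tilde S_{k-1}$ to obtain $\tilde S_k$. Write $\tilde S=\tilde S_K$.

**Step 2** On the last fold, compute the unpenalized quantile regression estimator $\bar\beta$ using the covariates in $\tilde S$. Select $\hat S=\{j:|\bar\beta_j|>\lambda_0\}$, and refit on $\hat S$ with all the data.

Every fit is a linear program, and any measurable choice among minimizers is allowed. For $K=1$, Step 1 is ordinary $\ell_1$-penalized quantile regression on a sample of random size. Step 2 uses a refit in place of the adaptive weights of [1], because below the level (1) the first-step magnitudes are unreliable.

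## 3 Asymptotic properties

We write $\|\cdot\|$ for the Euclidean or operator norm, and impose the following conditions with fixed positive constants.

**C1.** The observations are i.i.d., and $E\exp\{(v^Tx)^2/c_1^2\}\le2$ for every unit vector $v$.

**C2.** $1\le|S|\le s$, $p\ge n$ and $s^3\log p=o(n)$.

**C3.** Given $x$, the error has a density $f(\cdot\mid x)$ that is bounded by $\bar f$, is Lipschitz with constant $\bar f'$, and satisfies $f(0\mid x)\ge\underline f$.

**C4.** The eigenvalues of $\Sigma=Exx^T$ are at least $c_0$.

Condition C1 bounds the eigenvalues from above. It replaces the boundedness and third-moment assumptions of [1]. The growth restriction in C2 is weaker than the restriction $s\sqrt{\log p}=o(n^{3/20})$ used there. Heteroscedasticity is allowed, and there is no coherence or irrepresentable condition.

**Theorem 1** Assume C1–C4. There is $A_0$, depending only on $\tau$, $K$ and the constants in these conditions, such that for each fixed $A\ge A_0$ the following hold with constants $M$ and $C$.

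(a) The set from Step 1 satisfies
$$P\{S\subset\tilde S,\ |\tilde S|\le Ms\}\ \ge\ 1-Cs^{1/K}\Big(\frac{\delta}{\beta_{\min}}\Big)^3-o(1).$$

(b) Take $K=1$ and compute (2) twice, with $t_1=1$ and with $t_1=2$. If $\beta_{\min}\ge Cs^{1/4}\delta$, then with probability $1-o(1)$ the union of the two supports contains $S$ and has at most $Ms$ elements.

The $o(1)$ terms are uniform over the models satisfying the conditions.

For $K=1$, part (a) also describes the nonrandomized estimator. In any given model with $\beta_{\min}\gg s^{1/3}\delta$, penalized quantile regression screens correctly, with probability tending to one, at all but a vanishing fraction of the sample sizes between $n_0$ and $4n_0$.

**Theorem 2** Under the conditions of Theorem 1, suppose that $\beta_{\min}/(s^{1/(3K)}\delta)\to\infty$. Then $P(\hat S=S)\to1$. On this event the final fit is the full-sample quantile regression estimator for the true model.

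We now turn to lower bounds. Let $\mathcal I$ be a nonrandom family of at most $n^2$ sets of observations, each of size at least $c_2n$ for a fixed $c_2>0$. For example, $\mathcal I$ may contain every sample that Step 1 can use.

A *fit* is any minimizer of $L_I(b)+\sum_jw_j|b_j|$ with $I\in\mathcal I$ and $w_j\ge0$. It is *plain* if all weights equal some $\lambda>0$. It is *small* if it has at most $Ms$ nonzero entries, where $M$ is any fixed constant.

A *$K$-round run* is a sequence of $K$ fits. In round $k$, all covariates not selected in an earlier round have a common weight $\lambda_k>0$, and the other weights lie in $[0,\lambda_k]$. The samples and weights may depend on all the data, and even on $\beta$. This covers Step 1 and the usual SCAD, MCP and capped-$\ell_1$ reweighting rules started from zero.

**Theorem 3** Let $s^3\log p=o(n)$, $s\ge s_0(K)$ and $p\ge n^{C_0}$, where $s_0(K)$ and $C_0=C_0(\tau,c_2)$ are sufficiently large. For each statement below there are a constant $c>0$ and a model satisfying C1–C4 in which the statement holds with probability tending to one. The model has a Gaussian design with eigenvalues in $[1/2,2]$ and independent Gaussian errors.

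1. $\beta_{\min}\ge cs^{1/(3K)}\delta$, and every $K$-round run of small fits leaves some relevant covariate unselected in all $K$ rounds.
2. $\beta_{\min}\ge cs^{1/4}\delta$, and one relevant covariate is selected by no small plain fit.
3. For a given constant $A'>0$: $\beta_{\min}\ge cs^{1/2}\delta$, and every small plain fit with $\lambda=A'\delta$ misses a relevant covariate.
4. For a given $I\in\mathcal I$: $\beta_{\min}\ge c\sqrt{s/n}$, and every small plain fit on $I$ misses a relevant covariate.

Parts 1 and 2 match the two parts of Theorem 1. With $K=1$, part 1 rules out every second step confined to a LASSO support of size $O(s)$, including the adaptive LASSO of [1]. Part 2 applies to rules that pool small fits over penalties and subsamples. Parts 3 and 4 show why Step 1 varies the penalty and the sample size together.

These are limits of $\ell_1$ screening, not of arbitrary selection methods. They do not cover fits much larger than the true model.

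## 4 Least squares regression

For squared loss the cube-root bound is deterministic, and C2 is not needed.

**Theorem 4** Let $X$ be an $n\times p$ matrix such that
$$\kappa\|v\|^2\le\|Xv\|^2/n\le\bar\kappa\|v\|^2\quad\text{whenever}\quad\|v\|_1^2\le20(\bar\kappa/\kappa)s\|v\|^2,$$
where $\kappa>0$. Suppose that $|S|\le s$, $\|X^T\varepsilon\|_\infty\le n\lambda/2$ and $\beta_{\min}\ge2\lambda>0$. The set of $t\in[1,2]$ for which the minimizer of
$$\|tX\beta+\varepsilon-Xb\|^2/(2n)+\lambda\|b\|_1$$
misses an element of $S$ has Lebesgue measure at most
$$(36+18/\kappa)\kappa^{-2}\,s(\lambda/\beta_{\min})^3. \tag{3}$$

This gives a procedure when $y=X\beta+\varepsilon$ and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma$ known. Draw $t$ uniformly from $[1,2]$, add independent Gaussian noise of variance $(4/t^2-1)\sigma^2$ to each response, and use the penalty $2\lambda/t$. Rescaling by $t/2$ gives the problem in Theorem 4 with $\beta/2$ in place of $\beta$. If $\beta_{\min}\ge4\lambda$, screening therefore fails with probability at most eight times (3), plus $P(\|X^T\varepsilon\|_\infty>n\lambda/2)$.

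## Appendix: Proofs

Let $H=E\{f(0\mid x)xx^T\}$. Under C1, C3 and C4, its eigenvalues lie in a fixed interval $[\kappa,\bar\kappa]\subset(0,\infty)$. Put
$$\psi(e)=\tau-1\{e<0\},\qquad \xi_I=\frac1{|I|}\sum_{i\in I}x_i\psi(e_i),\qquad r=\sqrt s\,\delta,\qquad \eta=\sqrt r.$$
Condition C2 gives $\eta\sqrt s\to0$. Write $\chi(u)=\max\{-1,\min(1,u)\}$. Constants $C$ may change between occurrences, and $n$ is taken large.

Lemma 1 is the main inequality. Lemmas 2 and 3 transfer it to quantile regression, and Lemma 4 prepares the lower bounds.

**Lemma 1** Let $G$ be symmetric, and let the nonzero entries of $\theta$ have absolute value at least $R\ge2$. Suppose that, for a fixed vector $g$ and all $t\in[1,2]$,
$$u(t)=b(t)-t\theta,\qquad z(t)=g-Gu(t)\in\partial\|b(t)\|_1.$$
Suppose also that $v^TGv\ge\kappa\|v\|^2$ for all $v=u(t)-u(t')$. Then
$$\int_1^2\#\{j:\theta_j\ne0,\ |b_j(t)|<1\}\,dt\le\Big(16+\frac8\kappa\Big)\frac{\|u(1)\|^2}{R^3}, \tag{4}$$
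$$\|u(2)-u(1)\|\le\frac{2(\|u(1)\|+\|u(2)\|)}{\kappa R}. \tag{5}$$

*Proof.* By changing signs we may assume $\theta\ge0$. Let $\Delta$ denote the increment between two values of $t$. Subgradients are monotone, so $\Delta b^T\Delta z\ge0$. Hence
$$\kappa\|\Delta u\|^2\le-\Delta u^T\Delta z\le\Delta t\,\theta^T\Delta z. \tag{6}$$
Since $\Delta z=-G\Delta u$, this gives $\|\Delta u\|\le|\Delta t|\,\|G\theta\|/\kappa$. The paths are thus Lipschitz, and (6) gives $\kappa\|\dot u\|^2\le\theta^T\dot z$ almost everywhere.

Let $J=\{j:\theta_j>0,\ b_j(1)<1\}$. If $\theta_j>0$ and $j\notin J$, then $z_j(1)=1$. If $j\in J$, then $|u_j(1)|\ge\theta_j/2$. Therefore
$$\kappa\int_1^2\|\dot u\|^2dt\le\|\theta\|_1-\theta^Tz(1)\le2\sum_{j\in J}\theta_j,\qquad \sum_{j\in J}\theta_j\le\frac{4\|u(1)\|^2}R. \tag{7}$$

For $\theta_j>0$, let $U_j=\{t:|b_j(t)|<1\}$, with measure $|U_j|$. Then
$$\int_{U_j}(\theta_j+\dot u_j)\,dt=\chi(b_j(2))-\chi(b_j(1))\le2\cdot1\{j\in J\}.$$
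Using $|\dot u_j|\le\theta_j/2+\dot u_j^2/(2\theta_j)$, we obtain
$$\theta_j^2|U_j|\le4\theta_j1\{j\in J\}+\int_1^2\dot u_j^2\,dt.$$
Summing over $j$ and applying (7) proves (4).

For (5), use the first inequality of (6) between $t=1$ and $t=2$. Coordinates with $\theta_j=0$ contribute at most zero to $-\Delta u^T\Delta z$. Coordinates with $b_j(1)>0$ and $b_j(2)>0$ contribute zero. Each remaining coordinate has $|u_j(1)|\ge R$ or $|u_j(2)|\ge R$, so there are at most $(\|u(1)\|^2+\|u(2)\|^2)/R^2$ of them. Since $|\Delta z_j|\le2$, the Cauchy–Schwarz inequality gives (5). ∎

**Lemma 2** Assume C1–C4. Fix $M$ and a set $I$ with $|I|\ge c_2n$. With probability at least $1-p^{-3}$, we have $\|\xi_I\|_\infty\le C\delta$ with $C$ independent of $M$, and
$$\|(q-H\Delta+\xi_I)_T\|\le C_M\,\eta(\|\Delta\|+r) \tag{8}$$
for all $|T|\le Ms$, all $\Delta$ supported on $T$ with $\|\Delta\|\le\eta$, and all $q\in\partial L_I(\beta+\Delta)$.

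*Proof.* Sub-Gaussian tail bounds give the first claim, and also $\max_{i,j}|x_{ij}|\le C\sqrt{\log p}$. For a unit vector $v$ supported on $T$, define
$$\begin{aligned}W&=n\{\rho_\tau(e-x^T\Delta-x^Tv/n)-\rho_\tau(e-x^T\Delta)\}+\psi(e)x^Tv\\&=x^Tv\int_0^1\big(1\{e<x^T\Delta+wx^Tv/n\}-1\{e<0\}\big)\,dw.\end{aligned}$$
By convexity, $v^T(q+\xi_I)$ is at most the average $\bar W$ of $W$ over $I$. Conditions C1 and C3 give
$$EW=v^TH\Delta+O(\|\Delta\|^2+n^{-1}),\qquad E|W|^l\le C^l\,l!\,(\|\Delta\|+n^{-1})\quad(l\ge2).$$

For each $T$, take $n^{-3}$-nets for $\Delta$ and $v$. As $p\ge n$, there are at most $\exp(Cs\log p)$ net points in total. By Bernstein's inequality, with the required probability,
$$|\bar W-EW|\le C(r\sqrt{\|\Delta\|}+r^2)$$
at all of them. The function $W$ is Lipschitz in $(\Delta,v)$ with constant $Cn\|x_T\|$, so leaving the nets costs $O(n^{-1})\le Cr^2$. Finally,
$$\|\Delta\|^2+r\sqrt{\|\Delta\|}+r^2\le C\eta(\|\Delta\|+r).$$
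Taking the supremum over $v$ proves (8). ∎

We next compare (2) with a Gaussian problem in which the law of the noise does not depend on $t$. Put $\theta=\beta/\lambda_0$, and let
$$g\sim N\big(0,\ \tau(1-\tau)\Sigma/(A^2\log p)\big).$$
For a set $D$ of unpenalized covariates, let $b(t,g)$ minimize
$$\tfrac12(b-t\theta)^TH(b-t\theta)-g^Tb+\|b_{D^c}\|_1.$$
Write $u=b(t,g)-t\theta$ and $z=g-Hu$. Then $z_D=0$ and $z_{D^c}\in\partial\|b_{D^c}\|_1$. Eliminating $u_D$ gives
$$z_{D^c}=\tilde g-Gu_{D^c},\qquad\tilde g=g_{D^c}-H_{D^cD}H_{DD}^{-1}g_D, \tag{9}$$
where the Schur complement $G$ of $H_{DD}$ satisfies $G\succeq\kappa I$.

If $\|g\|_\infty\le1$, coordinates outside $S\cup D$ contribute at most zero to $u^THu=u^T(g-z)$. The same reasoning applies to (9) if $\|\tilde g\|_\infty\le1$. Under these respective conditions,
$$\|u\|\le2\sqrt{|S\cup D|}/\kappa,\qquad \|u_{D^c}\|\le2\sqrt{|S\setminus D|}/\kappa. \tag{10}$$

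**Lemma 3** Assume C1–C4 and $A\ge A_0$. Fix $t\in[1,2]$ and $D$ with $|D|\le Ms$, and put $\lambda=\lambda_0/t$.

(a) With probability at least $1-1/p$, the norm $\|u\|$ and all coordinates of $g$, $\tilde g$, $z$ and $b(t,g)$ are within $1/10$ of their means.

(b) The data and $g$ can be coupled so that, with probability $1-o(1)$, every minimizer $\tilde\beta$ of (2) with $t_k=t$ and $\tilde S_{k-1}=D$ satisfies
$$\|\tilde\beta\|_0\le C_Ms,\qquad\|\tilde\beta/\lambda-b(t,g)\|=o(1).$$
These bounds are uniform in $t$ and $D$.

*Proof.* Monotonicity of subgradients shows that $g\mapsto u$ is $1/\kappa$-Lipschitz. All the quantities in (a) are therefore Lipschitz in $g$, with constants depending only on $\kappa$ and $\bar\kappa$. By Gaussian concentration, each deviation has probability at most $2\exp(-cA^2\log p)$. This proves (a).

By (a) and (10), $E\|u\|\le C\sqrt s$. Hence $\|Ez\|=\|HEu\|\le C\sqrt s$, and the nonrandom set
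$$T=S\cup D\cup\{j:|Ez_j|>1/2\}$$
has at most $Cs$ elements. On the event in (a), $|z_j|\le0.6$ outside $T$. Thus $\beta^*=\lambda b(t,g)$ is supported on $T$, and $\|\beta^*-\beta\|\le Cr$.

We use Theorem 1 of [17]. For i.i.d. centered vectors $Y_i\in\mathbb R^d$ with identity covariance and finite fourth moments, it bounds the quadratic Wasserstein distance between $m^{-1/2}\sum_{i\le m}Y_i$ and $N(0,I)$ by
$$Cm^{-1/2}d^{1/4}\,\big\|E(YY^T\|Y\|^2)\big\|_F^{1/2}.$$
Take $Y$ to be the standardized version of $x_T\psi(e)$, which has covariance $\tau(1-\tau)\Sigma_{TT}$. By C1 and C4, the matrix above has operator norm at most $Cd$, so the distance is $O(s/\sqrt n)$. With $m=\lceil t^2n_0\rceil$, we have $\sqrt m\,\lambda=A\sqrt{\log p}\,\{1+O(1/n)\}$. Writing $\xi=\xi_{I_k}$, we can therefore couple the data and $g$ so that
$$\|\xi_T/\lambda-g_T\|=o(1)$$
with probability $1-o(1)$. Work on this event and on the events of (a) and Lemma 2. For large $A_0$ we also have $\|\xi\|_\infty\le\lambda/10$.

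The penalty level in (2) is $\lambda'=\lambda\{1+O(1/n)\}$. Let $b'$ be supported on $T$ with $\|b'-\beta^*\|\le\lambda$. By (8), every $q\in\partial L_{I_k}(b')$ satisfies
$$\big\|\{q-H(b'-\beta^*)+\lambda z\}_T\big\|=o(\lambda).$$
For any subgradient $z'$ of $b\mapsto\|b_{D^c}\|_1$ at $b'$, monotonicity then gives
$$(q+\lambda'z')^T(b'-\beta^*)\ge\kappa\|b'-\beta^*\|^2-o(\lambda)\|b'-\beta^*\|. \tag{11}$$
The right side is positive on a suitable sphere of radius $o(\lambda)$ about $\beta^*$. By convexity, every minimizer of (2) among vectors supported on $T$ lies inside this sphere.

At such a minimizer, choose $q$ and $z'$ with $(q+\lambda'z')_T=0$. For $j\notin T$, (8) applied to $T\cup\{j\}$ gives
$$|q_j|/\lambda=|g_j-z_j-\xi_j/\lambda|+o(1)\le0.8+o(1).$$
Hence $|q_j|<\lambda'$. The restricted minimizer is therefore global, and every global minimizer vanishes outside $T$. This proves (b). ∎

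In the examples for Theorem 3, $x\sim N(0,\Sigma_0\oplus I)$. The block $\Sigma_0$ has eigenvalues in $[1/2,2]$ and is indexed by a set $T_0\supset S$ of size at most $s$. The error is independent of $x$ and normal, with $\tau$th quantile $0$ and $f(0)=1$. Thus $H=\Sigma$. In every example $\|\beta\|_\infty\le C\sqrt s\,\delta$, so $\|\beta\|\le C\sqrt s\,\eta^2=o(\eta)$. Put $c_*=\min(\tau,1-\tau)/2$.

**Lemma 4** In such a model, under the growth conditions of Theorem 3, the following holds with probability tending to one. For every $\lambda$ and every small fit $b$ with weights in $[0,\lambda]$, we have $\lambda\ge c_*\delta$. Moreover, with $\xi=\xi_I$ and all vectors restricted to $T_0$,
$$\Sigma_0(b-\beta)=\xi+\zeta-\lambda z,\qquad\lambda z_j\in w_j\partial|b_j|, \tag{12}$$
where, uniformly over these fits,
$$\|\zeta\|=o(\lambda),\qquad \max(\|\xi\|_\infty,\|\Sigma_0^{-1}\xi\|_\infty)\le c_*\delta/200.$$

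*Proof.* Given the errors, $\xi_I\sim N(0,\sigma_I^2\Sigma/|I|)$, where $\sigma_I^2$ is the average of $\psi(e_i)^2$ over $I$. We have $2c_*\le\sigma_I\le1$. With probability tending to one, the two maxima in the lemma are at most $C\sqrt{\log n/n}$ for all $I\in\mathcal I$. This is at most $c_*\delta/200$ if $C_0$ is large.

Outside $T_0$, the coordinates of $\xi_I$ are conditionally independent. Each exceeds $2c_*\delta$ in absolute value with probability at least $p^{-0.55}$. Since $s\le p^{1/3}$, a Chernoff bound shows that, with probability tending to one, more than $Ms$ of them do so for every $I$. A union bound also makes Lemma 2 hold for all $I$.

Let $T=T_0\cup\operatorname{supp}b$. If $b\ne0$, let $b'$ be the point of the segment from $0$ to $b$ with norm $\min(\|b\|,\eta/2)$. The loss is nonincreasing along this segment, because the penalty is nondecreasing and their convex sum is minimized at $b$. So some $q\in\partial L_I(b')$ has $q^Tb'\le0$. By (8), $\|b'\|\le C(\|\beta\|+r)=o(\eta)$, and hence $b'=b$.

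We may therefore apply (8) to the optimality condition at $b$. This gives (12) on $T$, with $\Sigma_{TT}$ in place of $\Sigma_0$ and $\|\zeta\|\le C\eta(\|b-\beta\|+r)$. It follows that $\|b-\beta\|\le C(r+\lambda\sqrt s)$, and so $\|\zeta\|=o(\lambda+\delta)$.

Finally, choose $j\notin T$ with $|\xi_j|\ge2c_*\delta$. Applying (8) to $T\cup\{j\}$ gives $|\xi_j|\le\lambda+o(\lambda+\delta)$. Thus $\lambda\ge c_*\delta$. ∎

**Proof of Theorem 1** Put $R=\beta_{\min}/\lambda_0$. By increasing $C$ we may assume $R\ge2$.

(a) Let $s_k=s^{1-k/K}$. Condition on the first $k-1$ rounds, and suppose that $D=\tilde S_{k-1}$ satisfies $|D|\le M_{k-1}s$ and $|S\setminus D|\le s_{k-1}$. Define
$$N(t,g)=\#\{j\in S\setminus D:|b_j(t,g)|<1\}.$$
If $\|\tilde g\|_\infty\le1$, then (4), (9) and (10) give
$$\int_1^2N(t,g)\,dt\le Cs_{k-1}/R^3.$$
By Lemma 3, uniformly in $t$,
$$P\{|S\setminus\tilde S_k|\ge s_k\mid t_k=t\}\le P\{N(t,g)\ge s_k,\ \|\tilde g\|_\infty\le1\}+o(1).$$
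The law of $g$ does not depend on $t$. Fubini's theorem and Markov's inequality therefore give
$$P\{|S\setminus\tilde S_k|\ge s_k\}\le Cs^{1/K}/R^3+o(1).$$
Lemma 3 also gives $|\tilde S_k|\le M_ks$ with probability $1-o(1)$, for a constant $M_k$. Sum the failure probabilities over the $K$ rounds. Since $s_K=1$, part (a) follows.

(b) Take $D=\emptyset$. For some $g$, the event of Lemma 3(a) holds at both $t=1$ and $t=2$. Applying (5) and (10) at this $g$ shows that, for each $j\in S$,
$$|Eb_j(2,g)-Eb_j(1,g)|\ge R-C\sqrt s/R-1/5.$$
This is at least $1$ when $R$ is a large enough multiple of $s^{1/4}$. For each $j\in S$, one of the two means then has absolute value at least $1/2$. By Lemma 3, with probability $1-o(1)$, both fits have $O(s)$ nonzero entries and satisfy $\|\tilde\beta/\lambda-Eb(t,g)\|_\infty<1/2$. So each $j\in S$ is selected by at least one of them. ∎

**Proof of Theorem 2** Condition on Step 1, and suppose that $T=\tilde S$ contains $S$ and has size at most $Ms$. By Theorem 1 this has probability tending to one. Let $\xi$ be the score of the last fold, and put $\beta^*=\beta+H_{TT}^{-1}\xi_T$, extended by zero outside $T$.

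For large $A_0$, sub-Gaussian tail bounds give $\|\beta^*-\beta\|_\infty\le\lambda_0/2$ with probability tending to one. Lemma 2 then gives (11) without the penalty term, so $\|\bar\beta-\beta^*\|=o(\lambda_0)$. Hence $\|\bar\beta-\beta\|_\infty<\lambda_0$. Since $\beta_{\min}\ge2\lambda_0$ for large $n$, we have $\hat S=S$. ∎

**Proof of Theorem 3** We work on the event of Lemma 4. A bar denotes the average of a vector over a group of coordinates.

*Part 1: the design.* Let $R\ge1$ be an integer, $a=c_*R\delta$, and $N_k=27^{k+1}R$ for $k\ge-1$. Every small fit has $a\le R\lambda$.

Take a rooted tree with levels $0,\dots,K$. A node $v$ at level $k<K$ has children $vi$ for $i=0,\dots,N_k$. Put $d_K=1$ and $d_k=10^4N_k^3d_{k+1}$. Each node $v$ at level $k$ owns two groups $B_v^1,B_v^2$ of $d_k$ covariates, and $\beta_j=ha$ on $B_v^h$ for $h=1,2$. The total number of these covariates is at most $4d_0=C_KR^{3K}$. We choose the largest $R$ for which this is at most $s$, so $a\ge cs^{1/(3K)}\delta$.

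Let $\bar b_v^h$ be the average of $b$ over $B_v^h$, and define
$$\mu_v=2\bar b_v^1-\bar b_v^2,\qquad\alpha_{vi}=\bar b_v^1+\frac i8\mu_v,\qquad\alpha_{\rm root}=a.$$
Define a matrix $V$ by $(Vb)_j=h\alpha_v$ for $j\in B_v^h$ when $v$ is not the root, and $(Vb)_j=0$ at the root. At $b=\beta$, every $\alpha_v$ equals $a$. Since $|\alpha_{vi}|\le N_k\max_h|\bar b_v^h|$,
$$\|V\|^2\le\max_k\frac{5(N_k+1)N_k^2d_{k+1}}{d_k}\le10^{-3}.$$
We may thus take $\Sigma_0=I-V-V^T$.

*Part 1: the optimality equations.* Put $\Delta=b-\beta$. Equation (12) becomes
$$b_j+\lambda z_j=h\alpha_v+(V^T\Delta)_j+\xi_j+\zeta_j,\qquad j\in B_v^h,$$
with $|\xi_j+\zeta_j|\le\lambda/100$. Let $F=\|V^T\Delta\|_\infty$ and $\Lambda=2\lambda+F$. Then $|b_j-h\alpha_v|\le\Lambda$ and $|\mu_v|\le3\Lambda$, so
$$|\alpha_{vi}|\le|\alpha_v|+\Lambda+3N_k\Lambda/8.$$
By induction, $|\alpha_v|\le N_{k-1}\Lambda$ at level $k$. Hence $|\Delta_j|\le5N_k\Lambda$ at level $k+1$.

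A column of $V$ at level $k<K$ has at most $4N_kd_{k+1}$ nonzero entries, each of absolute value at most $2N_k/d_k$. The columns at level $K$ vanish. Thus $F\le40\Lambda/10^4$, which gives $F\le\lambda/100$. We have shown that, for $v$ at level $k$ and $j\in B_v^h$,
$$|b_j+\lambda z_j-h\alpha_v|\le\lambda/50,\qquad|\alpha_v|\le3N_{k-1}\lambda. \tag{13}$$

*Part 1: one level per round.* Suppose that all covariates in the subtree of a node $v$ at level $k<K$ have weight $\lambda$. We claim that $b$ vanishes on the whole subtree of some child of $v$.

It suffices to find a child with $|\alpha_{vi}|\le\lambda/4$. By (13), $b$ then vanishes at that child. Its own children have $\alpha=0$, and the same argument continues down the subtree.

If $|\alpha_v|\le1.1\lambda$, then $|\bar b_v^1|\le0.12\lambda$ and $i=0$ works. If $\alpha_v>1.1\lambda$, both groups at $v$ are positive, and (13) gives
$$0<\alpha_{v0}<3N_{k-1}\lambda,\qquad|\mu_v+\lambda|\le0.06\lambda.$$
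The sequence $\alpha_{vi}$ then decreases in steps between $\lambda/9$ and $\lambda/7$. It is negative at $i=N_k=27N_{k-1}$, so some term has absolute value at most $\lambda/7$. The case $\alpha_v<-1.1\lambda$ is symmetric. This proves the claim.

Initially no covariate has been selected. By the claim, after $k$ rounds the subtree of some node at level $k$ has never been selected. Taking $k=K$ proves part 1.

*Common setup for parts 2–4.* We now take $\Sigma_0^{-1}=\Omega=I+V+V^T$, with a new matrix $V$ in each part. Unspecified rows of $V$ are zero. In each case the Cauchy–Schwarz inequality gives $\|V\|\le1/4$. For a small plain fit, (12) becomes
$$\omega:=b/\lambda+z=\beta/\lambda-(V+V^T)z+\nu'+\nu'', \tag{14}$$
where $\nu'=\Omega\xi/\lambda$, $\|\nu'\|_\infty\le1/200$ and $\|\nu''\|=o(1)$. Here $z_j=\chi(\omega_j)$, and $b_j=0$ exactly when $|\omega_j|\le1$. Each example has a distinguished relevant covariate, denoted by $*$.

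*Part 2.* Let $R\ge1$ be an integer, $a=c_*R\delta$ and $N=R+1$. Take a group $B$ of size $d_0=10^5N^4$ with coefficients $100a$. Take groups $B_i$, $-N\le i\le N$, of size $d_1=100N$ with coefficients $a$, and let $\beta_*=a$. We can choose $R\ge cs^{1/4}$ with at most $s$ covariates in total. Define
$$(Vz)_j=i\bar z_B\quad(j\in B_i),\qquad(Vz)_*=\tfrac12\sum_i\bar z_{B_i}.$$
Then $|(V^Tz)_j|\le1/(500N)$ on $B$, and $|(V^Tz)_j|\le1/(2d_1)$ on each $B_i$.

Put $\varrho=a/\lambda\le R$, $\varrho_\pm=\varrho\pm\min(1,\varrho)/200$ and $\vartheta=\bar z_B$. The function
$$\Phi(w)=\tfrac12\sum_{|i|\le N}\chi(w-i\vartheta)$$
is odd and nondecreasing. Lemma 4 gives $\|\nu'\|_\infty\le\min(1,\varrho)/200$. On the groups $B_i$, the terms $V^Tz$ and $\nu''$ change $(Vz)_*$ by at most $(2N+1)/(4d_1)+o(1)\le0.01$. Hence
$$\Phi(\varrho_-)-0.01\le(Vz)_*\le\Phi(\varrho_+)+0.01.$$
There are three cases.

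- If $\varrho\ge1/50$, then $\omega_j>1$ on $B$, so $\vartheta=1$. In this case $\Phi(w)=w$ on $[-N,N]$, because $\Phi(0)=0$ and $\Phi'=1$ almost everywhere there.
- If $\varrho\le1/(100N)$, then $0\le\Phi(\varrho_\pm)\le(2N+1)\varrho\le0.03$.
- Otherwise, $\omega_j\ge98\varrho-|\nu''_j|$ on $B$, so $\vartheta\ge50\varrho-\|\nu''\|/\sqrt{d_0}\ge49\varrho$. The slope of $\Phi$ is at most $1/\vartheta+1/2$, and thus $0\le\Phi(\varrho_\pm)\le0.07$.

In each case (14) gives $|\omega_*|<1$, so $b_*=0$.

*Part 3.* Take a group $B$ of size $d=s-1$, and put $\ell=\sqrt d/4\ge2$. Give $B$ and $*$ the coefficient $\ell\lambda$, where $\lambda=A'\delta$, and let $(Vz)_*=\ell\bar z_B$. By (14), $\omega_j>1$ on $B$. Thus $\bar z_B=1$ and $\omega_*=\nu'_*+\nu''_*$, so $b_*=0$.

*Part 4.* Put $d=\lfloor(s-1)/65\rfloor$, $\ell=\sqrt d/10$ and $m=|I|$. Take a group $B$ of size $64d$ and a group $B'$ of size $d$. The coefficients on $B'$ are zero. Those on $B$ and $*$ equal
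$$a=\ell\sqrt{\tau(1-\tau)/(2\pi m)}.$$
Let $(Vz)_j=-\bar z_B$ on $B'$, and let $(Vz)_*=\ell(\bar z_B-\bar z_{B'})$.

On $B$ we have $|(V^Tz)_j|\le1/32$, so $\omega_j>-1$. If some covariate of $B$ is unselected, we are done. Otherwise $\bar z_B=1$, and (14) gives
$$1-z_j=(-\ell z_*/d-\nu_j'-\nu''_j)_+,\qquad j\in B'.$$
Consequently
$$\Big|(Vz)_*-\frac{\ell}{\lambda d}\sum_{j\in B'}(-(\Omega\xi)_j)_+\Big|\le\frac{\ell^2}d+o(1)=0.01+o(1).$$

Given the errors, the variables $(\Omega\xi)_j$, $j\in B'$, are i.i.d. $N(0,\sigma_I^2/m)$, because $\Omega_{B'B'}=I$. Also $\sigma_I^2=\tau(1-\tau)+O_p(n^{-1/2})$. Hence
$$\frac\ell d\sum_{j\in B'}(-(\Omega\xi)_j)_+=a+O_p(n^{-1/2}).$$
This quantity does not depend on $\lambda$, and $n^{-1/2}=o(\lambda)$ uniformly over $\lambda\ge c_*\delta$. Thus, with probability tending to one, $|\omega_*|<1$ for all these fits. ∎

**Proof of Theorem 4** Put $G=X^TX/n$, $g=X^T\varepsilon/(n\lambda)$ and $\theta=\beta/\lambda$. Let $\lambda b(t)$ be any minimizer, and define $u$ and $z$ as in Lemma 1. Since $\|g\|_\infty\le1/2$,
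$$u^TGu=u^T(g-z)\le\tfrac32\|u_S\|_1-\tfrac12\|u_{S^c}\|_1.$$
Thus $\|u\|_1\le4\sqrt s\|u\|$. The design condition then gives $\|u\|^2\le9s/(4\kappa^2)$ and $u^TGu\le9s/(4\kappa)$.

Every selected coordinate has $|(Gu)_j|\ge1/2$. A set $J$ of $\lfloor9\bar\kappa s/\kappa\rfloor+1$ selected coordinates would satisfy
$$|J|/4\le\|(Gu)_J\|^2\le\bar\kappa\,u^TGu\le9\bar\kappa s/(4\kappa),$$
which is impossible. Every difference $u(t)-u(t')$ therefore has at most $19\bar\kappa s/\kappa$ nonzero entries, and the design condition applies to it. The same holds for two minimizers at one value of $t$, so (6) shows that the minimizer is unique. Inequality (4) with $R=\beta_{\min}/\lambda$ now gives (3). ∎
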